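\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\FO}{\ensuremath{\mathsf{FO}^2}}
\newcommand{\LD}{\ensuremath{\mathcal{L}^2(\iota)}}
\newcommand{\MLi}{\ensuremath{\mathcal{ML}(\mathsf{DD})}}
\newcommand{\MLC}{\ensuremath{\mathcal{MLC}}}
\newcommand{\HL}{\ensuremath{\mathcal{H}(@)}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\PP}{\bar{P}}
\newcommand{\QQ}{\bar{Q}}

\begin{document}

\title{Closing Two-Variable Logic\\ under Definite Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Closing Two-Variable Logic under Definite Descriptions}
\institute{}
\maketitle

\begin{abstract}
We study definite descriptions of the form `the relations which satisfy sentence $\theta$', where $\theta$ may itself contain such descriptions. A description is admitted if $\theta$ has at most one solution in every structure; a solution need not exist. We show that two-variable logic, over unary and binary relations and with equality and global counting, keeps the finite model property and remains decidable when it is closed under these descriptions. The result is a decidable fragment of first-order logic which extends two-variable logic and has the (non-projective) Beth definability property. For Craig interpolation, no such extension exists. The new logic contains the modal logics with hybrid operators, definite descriptions, and global counting. We also show that it cannot be captured by two-variable sentences with auxiliary symbols, and that it becomes undecidable if uniqueness is checked only in the structure at hand or if descriptions may have free variables.
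\end{abstract}

\section{Introduction}

A \emph{definite description} refers to an object through a condition which only this object meets. Two classical theories differ over when such an expression may be used. For Russell~\cite{russell} it is always available, and a sentence containing it asserts that the condition has exactly one solution. Hilbert and Bernays~\cite{hb} admit it only once existence and uniqueness have been proved. In knowledge representation, descriptions serve as informative replacements for names, and they have been added to several decidable logics~\cite{free}.

Wa{\l}\k{e}ga and Zawidzki~\cite{wz} introduced the modal logic \MLi{}, whose formula $@_\varphi\psi$ says that the only world satisfying $\var\varphi$ satisfies $\psi$. They showed that \MLi{} is \textsc{ExpTime}-complete and lies strictly between the hybrid logic \HL{} and the logic \MLC{} with global counting. In their operator the condition $\varphi$ has no name for the world being described. Thus \MLi{} cannot speak of `the world which all worlds see and which sees only itself', even though it can state this condition about a named world and can prove that no two worlds meet it. The logic defines an object implicitly and has no means of referring to it. In other words, it lacks the \emph{Beth definability property}~\cite{beth}.

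The same defect affects the two-variable fragment \FO{} of first-order logic, into which \MLi{} and many other modal and description logics translate. It has the finite model property and is decidable~\cite{mortimer,gkv}, but it has neither Craig interpolation nor the Beth property~\cite{sain,an}. Andr\'eka and N\'emeti~\cite{an} proved that it has the \emph{weak} Beth property, which concerns definitions with exactly one solution in every structure. One response to these failures is to decide, case by case, whether an explicit definition exists~\cite{jw,ajmow} and to compute it if so~\cite{jkw}. Another is to extend the language. For interpolation the second route is closed. Ten Cate~\cite{tencate} showed that interpolation cannot be restored in hybrid logic without losing decidability, and ten Cate and Comer~\cite{tcc} proved that, under mild closure assumptions, every extension of \FO{} with interpolation is undecidable. They point out that it is unclear how to extend their method to the Beth property~\cite[Section~7]{tcc}.

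We show that for the Beth property the second route is open. We consider formulas $@_{\PP:\theta}\psi$, read as `the relations $\PP$ which satisfy $\theta$ also satisfy $\psi$'. Uniqueness is treated as by Hilbert and Bernays: it must be valid. Existence is treated as by Russell: the formula is false if $\theta$ has no solution. Descriptions can be nested, and each new description makes further sentences available as descriptions. We write \LD{} for the closure of \FO{} under these operators and under global counting. Throughout, relations are unary or binary.

Our contributions are the following.
\begin{enumerate}
\item We prove that \LD{} has the finite model property, and that both its syntax and its satisfiability problem are decidable. Hence \emph{\FO{} has a decidable extension within first-order logic which has the Beth property}. For single sentences the Beth property holds also over finite structures.

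\item It follows that \HL{}, \MLi{}, and \MLC{} can be closed under descriptions of implicitly defined worlds and propositions, to any depth, without losing decidability or the finite model property.

\item We show that \LD{} is not a notational variant of \FO{}: one of its sentences is not equivalent to any \FO{}-sentence with existentially quantified auxiliary symbols. We also show that each of our two restrictions on descriptions, valid uniqueness and the absence of free variables, is needed for decidability.
\end{enumerate}

The difficulty comes from descriptions which fail to denote. The sentence $\neg @_{\PP:\theta}\top$ quantifies universally over relations, and the usual finite model constructions may create a solution where there was none. Our main tool is a \emph{sensitivity lemma}: among many independent ways of refining a model, only boundedly many can change the truth value of a given formula. We show that if the absence of a solution could not be guaranteed by a two-variable condition, then arbitrarily many independent refinements would each create one.

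Section~\ref{sec:logic} defines \LD{} and relates it to modal logics. Section~\ref{sec:templates} interprets it in generalised structures and proves the sensitivity lemma. Section~\ref{sec:dec} establishes the finite model property and decidability, Section~\ref{sec:expr} contains the results on expressive power, and Section~\ref{sec:concl} concludes.

\section{Logic of Implicit Descriptions and Related Formalisms}\label{sec:logic}

A \emph{signature} consists of finitely many binary and arbitrarily many unary relation symbols. The logic \FO{} is first-order logic with equality and with the variables $x$ and $y$ only.

Let $\theta$ be a sentence and $\PP$ a finite tuple of distinct relation symbols. A \emph{solution} of $\theta$ in a structure $M$ is an interpretation of $\PP$ which makes $\theta$ true, the remaining symbols being interpreted as in $M$. We call $\theta$ \emph{definite} in $\PP$ if it has at most one solution in every structure.

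\begin{definition}
The formulas of \LD{} and their meaning are defined by simultaneous recursion. They include the atomic formulas of \FO{} and are closed under $\neg$, $\lor$, $\exists x$, $\exists y$, and the following two rules.
\begin{itemize}
\item If $y$ is not free in $\psi$ and $n\geq 1$, then $\exists_{\geq n}x\,\psi$ is a sentence. It is true if at least $n$ elements satisfy $\psi$.
\item If $\theta$ is a sentence definite in $\PP$ and $\psi$ is a formula, then $@_{\PP:\theta}\psi$ is a formula, in which $\PP$ is bound and which has the free variables of $\psi$. It is true if $\theta$ has a solution under which $\psi$ is true.
\end{itemize}
The \emph{depth} of a formula is the maximal nesting of $@$ in it, counting occurrences both in $\theta$ and in $\psi$.
\end{definition}

We use the standard abbreviations, including $\exists_{=n}$. Unless stated otherwise, `formula' and `sentence' refer to \LD{}. Although descriptions bind relation symbols, they do not lead outside first-order logic.

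\begin{lemma}\label{lem:fo}
Every formula is equivalent to a first-order formula, which can be computed from it.
\end{lemma}
\begin{proof}
Consider $@_{\PP:\theta}\psi$, where by induction $\theta$ and $\psi$ are first-order. By Beth's theorem, in its version for tuples~\cite{beth,craig}, there are first-order formulas $\bar\beta$ without $\PP$ which define $\PP$ in all models of $\theta$. They can be found by enumerating proofs. The required formula results from $\theta\land\psi$ by substituting $\bar\beta$ for $\PP$. \qed
\end{proof}

In particular, \LD{} is compact and is preserved by elementary extensions. The Beth property holds by design.

\begin{proposition}\label{prop:beth}
Let $\Sigma$ be a set of sentences over $\sigma\cup\{P\}$ such that every $\sigma$-structure has at most one expansion satisfying $\Sigma$. Then some formula over $\sigma$ defines $P$ in all models of $\Sigma$.
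\end{proposition}
\begin{proof}
By compactness, some finite conjunction $\theta$ of members of $\Sigma$ is definite in $P$. Take $@_{P:\theta}P(x)$ or $@_{P:\theta}P(x,y)$, according to the arity of $P$. \qed
\end{proof}

Let us relate \LD{} to the logics compared in~\cite{wz}. The standard translation embeds \MLC{}~\cite{ahd} into \LD{}, and a nominal is a unary symbol $P$ with $\exists_{=1}x\,P(x)$. The formula $@_\varphi\psi$ of \MLi{} becomes
\[
@_{P:\theta}\,\exists x\,(P(x)\land\psi(x)),\quad\text{where}\quad
\theta \;=\; \exists_{=1}x\,P(x)\land\forall x\,(P(x)\leftrightarrow\varphi(x)).
\]
Here $\theta$ is definite because it defines $P$ explicitly.

The example from the introduction is of a different kind. The \MLi{}-formula
$@_p(\Diamond p\land\Box p)\land @_{p\lor\neg\Diamond p}\top$
says that $p$ marks a single world, which all worlds see and which sees only itself. It is definite in $p$. On the frame with two worlds $u,w$ and accessibility relation $\{(u,w),(w,w)\}$ its solution is $\{w\}$. But $u$ and $w$ have the same successors, so no variable-free formula of \MLi{} or \MLC{} separates them.

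\section{Templates and Sensitivity}\label{sec:templates}

In this section we interpret \LD{} in generalised structures, in which one vertex may stand for infinitely many elements. They resemble the invariants of two-variable equivalence~\cite{otto}, and we take the word `king' from~\cite{gkv}.

A \emph{graph} consists of vertices and arrows. Each arrow $a\colon v\to w$ has a reverse $a^-\colon w\to v$, with $a^{--}=a$, and each vertex $v$ has a distinguished \emph{identity} loop $1_v=1_v^-$. Subgraphs, products, and homomorphisms respect reverses and identities. A vertex $v$ is a \emph{king} if $1_v$ is its only loop.

\begin{definition}
A \emph{template} is a non-empty graph in which, for all vertices $v$ and $w$, there is an arrow $v\to w$, and there is exactly one if $v$ is a king. A \emph{$\sigma$-template} also interprets the unary symbols of $\sigma$ by sets of vertices and the binary ones by sets of arrows.
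\end{definition}

We identify a structure with the template whose arrows are all pairs of its elements. In a template, formulas are evaluated at arrows. At $a\colon v\to w$ the Boolean connectives behave as usual, and:
\begin{itemize}
\item $U(x)$ and $U(y)$ hold if $v\in U$ and $w\in U$, respectively;
\item $R(x,y)$, $R(y,x)$, $R(x,x)$, $R(y,y)$ hold if $R$ contains $a$, $a^-$, $1_v$, $1_w$, respectively;
\item $x=y$ and $y=x$ hold if $a$ is an identity, while $x=x$ and $y=y$ always hold;
\item $\exists y\,\psi$ holds if $\psi$ holds at some arrow from $v$, and $\exists x\,\psi$ holds if $\psi$ holds at some arrow to $w$;
\item $\exists_{\geq n}x\,\psi$ holds if the set of vertices $u$ such that $\psi$ holds at $1_u$ contains a non-king or has at least $n$ members;
\item $@_{\PP:\theta}\psi$ holds if $\theta$ and $\psi$ hold at $a$ under some interpretation of $\PP$.
\end{itemize}
By induction, the value of a formula depends only on $v$ if $y$ is not free in it, and only on $w$ if $x$ is not free in it. Sentences therefore have a single value in each template. On structures this is the original semantics. We write $T\equiv T'$ if $T$ and $T'$ satisfy the same sentences.

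\begin{definition}
A \emph{cover} $f\colon T'\to T$ of $\sigma$-templates is a graph homomorphism such that
\begin{itemize}
\item only identities are mapped to identities;
\item for each vertex $v$ of $T'$, each arrow from $f(v)$ is the image of an arrow from~$v$;
\item each symbol is interpreted in $T'$ by the preimage of its interpretation in $T$.
\end{itemize}
It \emph{preserves} $\varphi$ if $\varphi$ has the same value at $a$ and at $f(a)$, for every arrow $a$ of $T'$.
\end{definition}

Covers are onto. Exactly one vertex lies over a king, and it is a king, since all arrows between vertices over a king are mapped to an identity. The formulas preserved by a given cover include the atomic ones and are closed under $\neg$, $\lor$, $\exists x$, and $\exists y$. Thus every cover preserves \FO{}. Covers need not preserve descriptions, because a solution in $T'$ need not be a preimage.

Two kinds of covers are better behaved. The first are the \emph{vertex-bijective} ones; these map kings to kings and non-kings to non-kings. For the second, let $\Gamma$ be a group of automorphisms of a structure $M$ such that each orbit of elements is a singleton or infinite. The orbits of elements and of pairs form a template $M/\Gamma$, whose kings are the singleton orbits. We call the cover $M\to M/\Gamma$ an \emph{orbit map}.

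These two kinds of covers connect every template $T$ to a structure; compare the symmetric models of~\cite{an}. Let $\Gamma$ be an abelian group without elements of order two, with at least as many pairs $\{g,-g\}$, $g\neq0$, as there are arrows between any two vertices of $T$. For non-kings $v,w$ we can then choose maps $f_{vw}$ from $\Gamma$ onto the arrows $v\to w$ such that
\[
f_{wv}(-g)=f_{vw}(g)^- \qquad\text{and}\qquad f_{vv}(g)=1_v \text{ iff } g=0 .
\]
The \emph{unfolding} $T^\Gamma$ is the structure whose elements are the kings of $T$ and the pairs $(v,g)$ with $v$ a non-king and $g\in\Gamma$. Map $((v,g),(w,h))$ to $f_{vw}(h-g)$, map each pair involving a king to the only possible arrow, and interpret all symbols by preimages. This gives a cover $T^\Gamma\to T$ which is invariant under translations by $\Gamma$. If $\Gamma$ is infinite, it is an orbit map followed by a vertex-bijective cover.

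The next proof compares two copies of a solution in a common refinement. This idea is familiar from the algebraic treatment of Beth definability~\cite{sain}.

\begin{lemma}\label{lem:inv}
Orbit maps and vertex-bijective covers preserve all formulas. A definite sentence has at most one solution in every template.
\end{lemma}
\begin{proof}
We prove the first claim by induction on formulas, for all signatures at once. Counting is preserved by the above remarks on kings, so consider $@_{\PP:\theta}\psi$. By the inductive hypothesis, preimages of solutions of $\theta$ under both kinds of covers are solutions. Two solutions in a template $T$ would thus give two in a structure $T^\Gamma$ with $\Gamma$ infinite. Hence $\theta$ has at most one solution in each template, which will also yield the second claim.

It remains to show that, for a cover $f\colon T'\to T$ of either kind, a solution in $T'$ is a preimage; then the inductive hypothesis for $\theta$ and $\psi$ applies. For an orbit map this holds because a unique solution is fixed by all automorphisms. For a vertex-bijective $f$, let $T''$ have the vertices of $T'$ and, as arrows, all pairs $(a,b)$ with $f(a)=f(b)$. It is a template, and its two projections to $T'$ are vertex-bijective covers which induce the same interpretation of the symbols other than $\PP$. The two preimages of the solution are solutions in $T''$, so they coincide. Hence the solution does not distinguish arrows with the same image under $f$. \qed
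\end{proof}

\begin{corollary}\label{cor:real}
A sentence true in a template is true in some structure, so entailments between sentences hold in all templates. A sentence true in a finite template is true in some finite structure.
\end{corollary}
\begin{proof}
For the first claim take $T^\Gamma$ with $\Gamma$ infinite. Now let $T\models\varphi$ be finite, and let $M$ be a non-principal ultraproduct of the structures $T^{\Z_m}$ for large odd $m$. As $T$ is finite, their covers of $T$ induce a cover $M\to T$. It is invariant under the ultraproduct of the groups $\Z_m$, whose orbits are the preimages of the vertices of $T$, and these are singletons or infinite. By Lemma~\ref{lem:inv}, $M\models\varphi$. By Lemma~\ref{lem:fo} and {\L}o\'s's theorem, some $T^{\Z_m}$ satisfies $\varphi$. \qed
\end{proof}

We will need to encode templates by structures. A \emph{scheme} $\Phi$ from a signature $\tau$ to a signature $\sigma$ consists of a finite graph $\Delta$ and of quantifier-free $\tau$-formulas $\gamma_d(x,y)$, $R_d(x,y)$, and $U_i(x)$, for all arrows $d$ and vertices $i$ of $\Delta$, binary $R\in\sigma$, and unary $U\in\sigma$. Given a $\tau$-template $T$, an arrow $(a,d)$ of $T\times\Delta$ is \emph{present} if $\gamma_d$ holds at $a$, and a vertex is present if its identity is. The scheme \emph{applies} to $T$ if for every arrow $a\colon v\to w$ of $T$:
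\begin{itemize}
\item some vertex $(v,i)$ is present, and if $(a,d)$ is present, then so are its reverse and its source;
\item if $(v,i)$ and $(w,j)$ are present, then $(a,d)$ is present for some $d\colon i\to j$; this $d$ is unique if $1_i$ is the only loop $d'$ at $i$ with $(1_v,d')$ present.
\end{itemize}
These conditions are expressed by a universal \FO{}-sentence. They ensure that the present vertices and arrows form a template $T[\Phi]$, in which $(v,i)$ is a king iff $v$ is a king and $1_i$ is the only loop $d'$ at $i$ with $(1_v,d')$ present. If $T$ is a structure, they say exactly that the present arrows form a template projecting onto $T$. In $T[\Phi]$ we let $R$ contain $(a,d)$ if $R_d$ holds at $a$, and $U$ contain $(v,i)$ if $U_i$ holds at $1_v$.

Schemes compose, by taking the product of their graphs and substituting formulas. The trivial graph gives an identity scheme. If $\Phi$ applies to $T$, then a cover $f\colon T'\to T$ induces a cover $T'[\Phi]\to T[\Phi]$, namely $(a,d)\mapsto(f(a),d)$.

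\begin{lemma}\label{lem:trans}
For every scheme $\Phi$ and sentence $\varphi$ there is a sentence $\varphi^\Phi$, of no greater depth, such that for every template $T$,
\[
T\models\varphi^\Phi \quad\text{iff}\quad \Phi \text{ applies to } T \text{ and } T[\Phi]\models\varphi .
\]
If $\varphi$ is in \FO{}, then so is $\varphi^\Phi$. If $\varphi$ has the form $@_{\PP:\theta}\top$, then so does $\varphi^\Phi$.
\end{lemma}
\begin{proof}
By induction on $\psi$, for all schemes at once, we construct formulas $\psi_d$ whose value at $a$ is that of $\psi$ at $(a,d)$, whenever $\Phi$ applies and $(a,d)$ is present. For a sentence $\psi$ we can then let $\psi^\Phi$ say that $\Phi$ applies and $\bigvee_d\exists x\exists y\,(\gamma_d\land\psi_d)$.

Atoms and Boolean connectives are immediate. We let $(\exists y\,\psi)_d$ be the disjunction of $\exists y\,(\gamma_{d'}\land\psi_{d'})$ over all $d'$ with the same source as $d$, and treat $\exists x$ symmetrically.

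For $\exists_{\geq n}x\,\psi$ put $\psi^i(x)=\exists y\,(x=y\land\gamma_{1_i}\land\psi_{1_i})$. Take the disjunction of the sentences $\exists x\,(\psi^i\land\gamma_{d'}(x,x))$, for all $i$ and all loops $d'\neq1_i$ at $i$, and of the sentences $\bigwedge_{i:\,n_i>0}\exists_{\geq n_i}x\,\psi^i$, for all decompositions $n=\sum_i n_i$. This is correct by the description of the kings of $T[\Phi]$.

For $@_{\PP:\theta}\psi$ introduce a tuple $\QQ$ of fresh symbols, consisting of $P_d$ for binary and $P_i$ for unary $P\in\PP$. Extend $\Phi$ by using them to interpret $\PP$. Let $\theta'$ be the conjunction of $\theta^\Phi$ with all $\forall x\forall y\,(P_d(x,y)\to\gamma_d)$ and $\forall x\,(P_i(x)\to\gamma_{1_i}(x,x))$. If $\Phi$ applies to $T$, the solutions of $\theta'$ in $T$ correspond bijectively to those of $\theta$ in $T[\Phi]$; otherwise there are none. By Lemma~\ref{lem:inv}, $\theta'$ is definite in $\QQ$, and we take $@_{\QQ:\theta'}\psi_d$. For the last claim take $@_{\QQ:\theta'}\top$. \qed
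\end{proof}

In particular, $T\equiv T'$ implies $T[\Phi]\equiv T'[\Phi]$. We can now say what independent refinements are. We write $T_i$ and $T_{ij}$ for $T_{\{i\}}$ and $T_{\{i,j\}}$.

\begin{definition}
A \emph{cube} with a finite set $D$ of \emph{directions} is a commuting family of covers $T_J\to T_I$, for $I\subseteq J\subseteq D$, with the following \emph{square property}. For distinct $i,j\notin I$, any two arrows of $T_{I\cup\{i\}}$ and $T_{I\cup\{j\}}$ with the same image in $T_I$ are images of a single arrow of $T_{I\cup\{i,j\}}$. We call $T_\emptyset$ the \emph{base} of the cube.
\end{definition}

\begin{lemma}[Sensitivity]\label{lem:sens}
For every formula $\varphi$ there is a number $s(\varphi)$ such that, in every cube, the cover $T_i\to T_\emptyset$ preserves $\varphi$ for all but at most $s(\varphi)$ directions~$i$.
\end{lemma}
\begin{proof}
We use induction on $\varphi$, for all signatures at once. For atoms the bound is $0$. It is unchanged by $\neg$, $\exists x$, and $\exists y$, and for $\lor$ the bounds add up.

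For $\varphi=\exists_{\geq n}x\,\psi$ we show that $s(\psi)+1$ suffices. If only kings satisfy $\psi$ in $T_\emptyset$, then each cover of $T_\emptyset$ which preserves $\psi$ preserves $\varphi$. Otherwise fix a non-king $v$ satisfying $\psi$. It is enough to show that at most one $T_i$ has only kings over $v$. Suppose that both $T_i$ and $T_j$ do. Lifting a non-identity loop at $v$ gives two distinct vertices $u,u'$ over $v$ in $T_i$. Let $z$ lie over $v$ in $T_j$. The square property, applied to $1_u,1_z$ and to $1_{u'},1_z$, gives two distinct vertices of $T_{ij}$ over the king $z$, which is impossible.

For $\varphi=@_{\PP:\theta}\psi$ put $s=s(\theta)$; we show that $3s+s(\psi)+1$ suffices. If $\theta$ has a solution in $T_\emptyset$, expand the whole cube by its preimages. All but $s+s(\psi)$ directions preserve both $\theta$ and $\psi$. As solutions are unique, they preserve $\varphi$.

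Assume now that $\theta$ has no solution in $T_\emptyset$. Let $J$ be the set of those $i$ for which it has a solution $\PP_i$ in $T_i$. The other directions preserve $\varphi$, so it suffices to refute $|J|\geq3s+2$. For distinct $i,j\in J$, say that $j$ \emph{spoils} $i$ if the preimage of $\PP_i$ in $T_{ij}$ is not a solution. The templates $T_I$ with $i\in I$, expanded by the preimages of $\PP_i$, form a cube with base $T_i$. Hence each $i$ is spoiled by at most $s$ directions. By averaging, some $i\in J$ also spoils at most $s$ directions. So there are at least $s+1$ directions $j\in J\setminus\{i\}$ such that neither of $i,j$ spoils the other.

For each such $j$, the preimages of $\PP_i$ and $\PP_j$ in $T_{ij}$ are solutions, and so they are equal. By the square property, $\PP_i$ and $\PP_j$ then agree on any two arrows with the same image in $T_\emptyset$; by considering identities, the same holds for vertices. Since covers are onto, $\PP_i$ and $\PP_j$ are preimages of one interpretation $\PP_\emptyset$ in $T_\emptyset$. It is determined by $\PP_i$, so it does not depend on $j$. In the cube expanded by the preimages of $\PP_\emptyset$, the sentence $\theta$ is false in the base and true in $s+1$ of the templates $T_j$. This contradicts the choice of $s$. \qed
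\end{proof}

\section{Finite Models and Decidability}\label{sec:dec}

We show that the truth of a sentence in a structure can always be guaranteed by an \FO{}-sentence, provided that the structure is suitably re-encoded first. The finite model property will then be inherited from \FO{}.

\begin{definition}
A \emph{presentation} of a structure $M$ is a pair $(X,\Phi)$, where $X$ is a structure, $\Phi$ is a scheme which applies to $X$ and whose graph has a single vertex, and $X[\Phi]\equiv M$. A \emph{certificate} for a sentence $\varphi$ in $M$ is a presentation $(X,\Phi)$ of $M$ together with an \FO{}-sentence $\delta$ which is true in $X$ and entails $\varphi^\Phi$. We call $\varphi$ \emph{certifiable} if it has a certificate in each of its models, over any signature.
\end{definition}

Note that $X[\Phi]$ has the same vertices as $X$, and that $X[\Phi]\equiv M$ concerns the whole signature of $M$. We aim to prove that every sentence is certifiable.

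We start with a relative version of the finite model property, which shrinks all fibres of a map at once. It is close to the construction of bounded bisimilar models by Jung and Wolter~\cite{jw}, but the set of fibres stays fixed and may be infinite. By $\tp(u,w)$ we denote the atomic type of a pair, including equality.

\begin{lemma}\label{lem:fibre}
Let $Y$ be a model of an \FO{}-sentence $\delta$ over a finite signature, and let $\pi\colon Y\to S$ be onto. Then there are a model $Y'$ of $\delta$ and an onto map $\pi'\colon Y'\to S$, with a common finite bound on the sizes of its fibres, such that:
\begin{enumerate}
\item[(a)] for all $u',w'\in Y'$ there are $u,w\in Y$ with $\pi(u)=\pi'(u')$, $\pi(w)=\pi'(w')$, and $\tp(u,w)=\tp(u',w')$;
\item[(b)] for all $u'\in Y'$ and $q\in S$ there is $u\in Y$ with $\pi(u)=\pi'(u')$ such that every type $\tp(u,w)$ with $\pi(w)=q$ equals some $\tp(u',w')$ with $\pi'(w')=q$.
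\end{enumerate}
\end{lemma}
\begin{proof}
After expanding $Y$ we may assume that $\delta$ is in Scott normal form $\forall x\forall y\,\delta_0\land\bigwedge_{l=1}^r\forall x\exists y\,\delta_l$, with all $\delta_l$ quantifier-free~\cite{gkv}. For each $u\in Y$ fix witnesses for $\delta_1,\dots,\delta_r$, and let $W(u)\subseteq S$ be the set of their images. Let $t$ be the number of atomic types of pairs, and let $m>(r+2)t^2$ be odd.

Partition $Y$ into \emph{classes} according to the value of $\pi$ and the atomic type of the element. Call an element \emph{solitary} if its class is a singleton, and call the other classes \emph{large}. The domain of $Y'$ consists of the solitary elements and of $m$ \emph{copies} $(C,g)$, $g\in\Z_m$, of each large class $C$. The map $\pi'$ is induced by $\pi$, and its fibres have size at most $tm$.

For each large $C$ and $q\in S$ choose a non-empty $B(C,q)\subseteq C$, of size at most $t^2$, whose elements realise, with each solitary $k$ over $q$, all types $\tp(u,k)$ with $u\in C$. We assign to each copy $u'$ of $C$ \emph{roles} $\rho_q(u')\in C$, for $q\in S$, such that
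\begin{enumerate}
\item[(i)] each element of $B(C,q)$ is $\rho_q(u')$ for some copy $u'$ of $C$;
\item[(ii)] for each copy $u'$ there is $u\in C$ with $\rho_q(u')=u$ for all $q\in W(u)$.
\end{enumerate}
To do so, fix $u_0\in C$. For each of the at most $rt^2$ elements $u$ of $\bigcup_{q\in W(u_0)}B(C,q)$, reserve one copy and let all its roles be $u$. At least $t^2$ copies remain. For $q\in W(u_0)$ let their role $\rho_q$ be $u_0$, and for every other $q$ let their roles $\rho_q$ enumerate $B(C,q)$. For solitary $k$ put $\rho_q(k)=k$.

It remains to define the types of pairs. Pairs of solitary elements keep their types. For a copy $u'$ and a solitary $k$ over $q$ put $\tp(u',k)=\tp(\rho_q(u'),k)$. For pairs of copies, consider the template whose vertices are the large classes, if there are any, and whose arrows $C\to C'$ are the types realised in $C\times C'$. It has no kings, and we use its unfolding by $\Z_m$. Thus each copy of $C$ realises, with the copies of $C'$, exactly the types realised in $C\times C'$.

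Property (a) is clear. Property (b) holds with $u=\rho_q(u')$. Indeed, for solitary $w$ we take $w'=w$. For $w$ in a large class, we use the unfolding if $u'$ is a copy, and (i) for the fibre of $u'$ if $u'$ is solitary. Finally, $\forall x\forall y\,\delta_0$ holds by (a), and each $u'$ inherits the witnesses of the element $u$ from (ii), or its own if it is solitary. \qed
\end{proof}

The fibres will be indexed by ultrafilters. Let $X$ be a $\sigma$-structure, and let $X^+$ be its expansion by a unary symbol $U_A$ for every $A\subseteq X$. A \emph{link} is an atomic type of a pair with respect to equality and the binary symbols; there are finitely many links. We define $\beta X$ as follows. Its vertices are the ultrafilters on $X$. Its arrows $p\to q$ are the triples $(p,e,q)$ such that, for all $A\in p$ and $B\in q$, some pair in $A\times B$ has link $e$. An arrow is an identity if $e$ contains $x=y$, and it belongs to $R$ if $e$ contains $R(x,y)$. A vertex $p$ belongs to $U$ if $U^X\in p$.

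\begin{lemma}\label{lem:beta}
$\beta X$ is a template and $\beta X\equiv X$.
\end{lemma}
\begin{proof}
Let $X^*$ be an $\omega$-saturated, strongly $\omega$-homogeneous elementary extension of $X^+$~\cite{hodges}, and let $\Gamma$ be its automorphism group. All subsets of $X$ are named, so complete types of elements, and hence orbits, correspond to ultrafilters. An orbit is a singleton if the ultrafilter is principal, and infinite otherwise. By saturation, $(p,e,q)$ is an arrow iff some pair from the orbits $p$ and $q$ has link $e$. So $\beta X$ results from $X^*/\Gamma$ by identifying parallel arrows with the same link. It is therefore a template, the identification is a vertex-bijective cover, and Lemma~\ref{lem:inv} applies. \qed
\end{proof}

The next lemma produces one direction of a cube. If \FO{} cannot exclude a solution, then $\beta X$ has a cover with a solution, and both templates can be encoded in a single structure. The cover can then be transferred to every template which agrees with this structure on \FO{}.

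\begin{lemma}\label{lem:step}
Let $\chi=@_{\PP:\theta}\top$, where $\theta$ is certifiable. Let $X$ be a $\sigma$-structure such that every \FO{}-sentence true in $X^+$ is consistent with $\chi$. Then there are a presentation $(X',G)$ of $X$ and a scheme $H$ such that:
\begin{enumerate}
\item[(1)] $X'[H]\models\chi$;
\item[(2)] for every cube $(T_I)$ with $T_\emptyset\equiv X'$ and every new direction $k$, the templates $T'_I=T_I[G]$ and $T'_{I\cup\{k\}}=T_I[H]$ form a cube.
\end{enumerate}
\end{lemma}
\begin{proof}
By compactness, there is a structure $N$, interpreting also $\PP$, which satisfies $\theta$ and the \FO{}-theory of $X^+$. Let $(Y,\Phi)$ and $\delta$ be a certificate for $\theta$ in $N$. By Lemmas~\ref{lem:fo} and~\ref{lem:trans} we may replace $Y$ by an elementary extension, and so assume that it is $\omega$-saturated. The template $Y[\Phi]$ satisfies the \FO{}-theory of $X^+$.

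Let $S$ be the set of ultrafilters on $X$. Define $\pi\colon Y\to S$ by letting $\pi(u)$ consist of those $A$ for which $u\in U_A$ in $Y[\Phi]$. Map each arrow $u\to w$ of $Y[\Phi]$ whose $\sigma$-link is $e$ to $(\pi(u),e,\pi(w))$. This is an arrow of $\beta X$, since the existence of a pair with link $e$ in $U_A\times U_B$ is expressible in \FO{}.

We claim that this map is a cover of $\sigma$-templates. Only the lifting of arrows needs an argument. Let $(\pi(u),e,q)$ be an arrow and let $B\in q$. The set of elements of $X$ which have link $e$ to some element of $B$ meets every member of $\pi(u)$, so it belongs to $\pi(u)$. Hence $Y[\Phi]$ has an arrow $((u,w),d)$ with link $e$ and with $w\in U_B$. There are finitely many $d$ and $q$ is closed under intersections, so one $d$ works for all $B$. By saturation, so does one $w$, and then $\pi(w)=q$. This proves the claim; in particular, $\pi$ is onto.

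Restrict $\Phi$ to the binary symbols and the symbols of $\theta$, and restrict $Y$ to the finitely many symbols used in this scheme, in $\theta^\Phi$, and in $\delta$. Lemma~\ref{lem:fibre} gives $Y'$ and $\pi'$. As $Y'\models\delta$, the template $Z=Y'[\Phi]$ satisfies $\theta$. Map $Z$ to $\beta X$ using $\pi'$ and links, as before. By (a), this is a homomorphism which respects the symbols of $\sigma$ that we have kept, and by (b) it lifts arrows. Interpret the remaining unary symbols of $\sigma$ by preimages and forget $\PP$. We obtain a cover $h\colon Z\to\beta X$ of $\sigma$-templates with $Z\models\chi$.

Regard $S$ as a graph with all pairs as arrows. Then $\beta X$ is a subgraph of $S\times\Delta_G$, where $\Delta_G$ has one vertex and its non-identity loops are the links containing $x\neq y$. Since the fibres of $\pi'$ are bounded, $Z$ is a subgraph of $S\times\Delta_H$ for a finite graph $\Delta_H$, and $h$ does not change first components. Let $X'$ have domain $S$ and interpret the unary symbols of $\sigma$ as $\beta X$ does. Give it finitely many binary relations which record, for each pair $(p,q)$, the arrows of $\beta X$ and of $Z$ over this pair and the binary symbols containing them. For arrows $d$ of $\Delta_H$ and $e$ of $\Delta_G$, add the relation
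\[
F_{de}=\{(p,q)\mid ((p,q),d)\text{ is an arrow of } Z \text{ and } h \text{ maps it to }((p,q),e)\}.
\]
Reading off these relations gives schemes $G$ and $H$ with $X'[G]=\beta X$ and $X'[H]=Z$; in both we put $U_i(x)=U(x)$. So (1) holds, and $(X',G)$ is a presentation of $X$ by Lemma~\ref{lem:beta}.

For (2), note that every arrow $a\colon v\to w$ of $X'$ has the following properties.
\begin{itemize}
\item The relations $F_{de}$ at $a$ define a function from the $H$-present arrows $(a,d)$ to the $G$-present arrows $(a,e)$, compatible with reversal and with the binary symbols of $\sigma$.
\item If $a$ is an identity, this function maps exactly the identities to an identity.
\item For each $H$-present $(v,i)$, each $G$-present $(a,e)$ is the image of an arrow $(a,d)$ from $(v,i)$.
\end{itemize}
These properties are quantifier-free. Every $T_I$ satisfies the \FO{}-theory of $X'$, so $G$ and $H$ apply to it and the $F_{de}$ define a cover $T_I[H]\to T_I[G]$. These covers commute with those induced by the given cube. The square property for two old directions is inherited, since the corresponding covers do not change second components. For an old direction $i$ and the new one, let $(b,e)$ in $T_{I\cup\{i\}}[G]$ and $(a,d)$ in $T_I[H]$ have the same image. Then $b$ lies over $a$ and $F_{de}$ holds at both. So $(b,d)$ is an arrow of $T_{I\cup\{i\}}[H]$ which is mapped to both arrows. \qed
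\end{proof}

We now repeat this step more often than the sensitivity lemma allows.

\begin{lemma}\label{lem:neg}
If $\theta$ is certifiable and definite in $\PP$, write $\chi=@_{\PP:\theta}\top$. If moreover all sentences of depth at most that of $\theta$ are certifiable, then $\neg\chi$ is certifiable.
\end{lemma}
\begin{proof}
Suppose that $M\models\neg\chi$ and that $\neg\chi$ has no certificate in $M$. We construct structures $X_0=M,X_1,X_2,\dots$ and schemes $G_j,H_j$ such that $(X_j,G_j)$ is a presentation of $X_{j-1}$ and
\begin{equation}\label{eq:dir}
X_j[H_j][G_{j-1}]\cdots[G_1]\models\chi .
\end{equation}
Given $X_{j-1}$, let $\Phi$ be the composite of $G_{j-1},\dots,G_1$, or the identity scheme if $j=1$. By Lemma~\ref{lem:trans}, $(X_{j-1}^+,\Phi)$ is a presentation of $M$. Hence no \FO{}-sentence true in $X_{j-1}^+$ entails $(\neg\chi)^\Phi$. These sentences are closed under conjunction, and one of them says that $\Phi$ applies, so each is consistent with $\chi^\Phi$. Moreover, $\chi^\Phi=@_{\QQ:\theta'}\top$ with $\theta'$ no deeper than $\theta$, so $\theta'$ is certifiable. Lemma~\ref{lem:step}, applied to $X_{j-1}$ and $\chi^\Phi$, gives $X_j$, $G_j$, and $H_j$.

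Let $n=s(\chi)+1$. For $I\subseteq\{1,\dots,n\}$ put
\[
T_I=X_n[K_n][K_{n-1}]\cdots[K_1],\qquad\text{where } K_j=
\begin{cases}H_j&\text{if } j\in I,\\ G_j&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:trans}, $X_n[G_n]\cdots[G_{j+1}]\equiv X_j$ for all $j\leq n$. We can thus start from the cube consisting of $X_n$ alone and apply Lemma~\ref{lem:step}(2) for $j=n,\dots,1$. It follows that the $T_I$ form a cube. Its base is equivalent to $M$, so $\chi$ is false in it. Each $T_j$ is equivalent to the template in~\eqref{eq:dir}, so $\chi$ is true in it. Thus none of the $n$ directions preserves $\chi$, contrary to Lemma~\ref{lem:sens}. \qed
\end{proof}

\begin{lemma}\label{lem:all}
Every sentence is certifiable.
\end{lemma}
\begin{proof}
Let $M\models\varphi$. It suffices to find a certifiable sentence which entails $\varphi$ and holds in an expansion of $M$. Indeed, by Corollary~\ref{cor:real} its certificate becomes one for $\varphi$ when the scheme forgets the added symbols. We use induction on the depth of $\varphi$.

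Sentences of \FO{} are certifiable by the identity scheme. If $\varphi$ has depth $0$, replace its subsentences $\exists_{\geq n}x\,\psi$, from the inside out, by their truth values in $M$. Justify each value by an \FO{}-conjunct with fresh unary symbols. It says either that $\psi$ contains $n$ disjoint non-empty sets, or that $\psi$ is covered by $n-1$ sets with at most one element each. The resulting \FO{}-sentence is as required.

Let $\varphi$ have depth $n+1$, and consider its outermost subformulas $@_{\PP:\theta}\psi$, with the bound symbols renamed apart. If $\theta$ has a solution in $M$, expand $M$ by it, replace the subformula by $\psi$, and add the conjunct $\theta$. Otherwise replace it by $\bot$ and add the conjunct $\neg@_{\PP:\theta}\top$. The result entails $\varphi$ and has the form $\alpha\land\neg\chi_1\land\dots\land\neg\chi_k$. Here $\alpha$ has depth at most $n$, so it is certifiable, and each $\chi_l$ has the form $@_{\PP:\theta}\top$ with $\theta$ of depth at most $n$.

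It remains to show that $\alpha\land\neg\chi$ is certifiable whenever $\alpha$ is certifiable and $\chi$ has this form. Given a model, take a certificate $(X,\Phi)$, $\delta$ for $\alpha$. Then $X\models\neg(\chi^\Phi)$, and by Lemmas~\ref{lem:trans} and~\ref{lem:neg} this sentence has a certificate $(X',\Phi')$, $\delta'$ in $X$. The structure $X'$, with the composite of $\Phi'$ and $\Phi$, is a presentation of the given model, and it satisfies the \FO{}-sentence $\delta'\land\delta^{\Phi'}$. For any model $N$ of this sentence we have $N[\Phi']\models\delta\land\neg(\chi^\Phi)$. By Corollary~\ref{cor:real}, $N[\Phi']\models\alpha^\Phi$, so $N[\Phi'][\Phi]\models\alpha\land\neg\chi$. We have thus found a certificate. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Every satisfiable formula of \LD{} has a finite model. Both the set of formulas of \LD{} and its satisfiability problem are decidable. Hence, over unary and binary relations, \FO{} has a decidable extension within first-order logic which has the Beth property.
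\end{theorem}
\begin{proof}
It suffices to consider sentences. If $\varphi$ is satisfiable, Lemma~\ref{lem:all} gives a scheme $\Phi$ and a satisfiable \FO{}-sentence $\delta$ entailing $\varphi^\Phi$. This $\delta$ has a finite model $N$, by~\cite{mortimer} or by Lemma~\ref{lem:fibre} with $|S|=1$. Then $N[\Phi]$ is a finite template satisfying $\varphi$, and $\varphi$ has a finite model by Corollary~\ref{cor:real}.

To decide satisfiability, compute a first-order equivalent by Lemma~\ref{lem:fo} and search in parallel for a finite model and for a refutation. To decide whether an expression is a formula, proceed from the inside out. A sentence $\theta(\PP)$ is definite iff the sentence $\theta(\PP)\land\theta(\PP')\land\PP\neq\PP'$ is unsatisfiable, where $\PP'$ is fresh and the last conjunct is written in \FO{}. We can already decide this. The final claim follows by Lemma~\ref{lem:fo} and Proposition~\ref{prop:beth}. \qed
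\end{proof}

The sentence used in this test has the finite model property too, so uniqueness in finite structures implies uniqueness in all structures.

\begin{corollary}
If a sentence $\theta$ of \LD{} has at most one solution for $P$ in every finite structure, then a formula of \LD{} in which $P$ is not free defines $P$ in all models of $\theta$.
\end{corollary}

Finally, we return to modal logic. Let $\MLC(\iota)$ be the closure of \MLC{} under operators $@_{\bar p:\theta}$, admitted when no Kripke model has two valuations of the variables $\bar p$ which make $\theta$ true everywhere. The formula $@_{\bar p:\theta}\psi$ holds at a world if there is such a valuation and $\psi$ holds at the world under it. This logic subsumes \MLi{} and, with nominals read as singleton variables, \HL{}. The standard translation maps it into \LD{}, with $\forall x\,\theta(x)$ in place of $\theta$.

\begin{corollary}
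The logic $\MLC(\iota)$ has the finite model property, and its syntax and satisfiability problem are decidable.
\end{corollary}

\section{Expressive Power}\label{sec:expr}

A description which denotes can be removed by naming its solution. One might hope that descriptions which do not denote can also be removed with auxiliary symbols, which would give a direct proof of Theorem~\ref{thm:main}. An example over the integers shows that this is impossible.

\begin{theorem}\label{thm:proj}
There is a sentence of \LD{} of depth one whose models are not the reducts of the models of any \FO{}-sentence over a larger signature.
\end{theorem}
\begin{proof}
Let $<$ and $R$ be arbitrary binary symbols. Let $\theta$ be an \FO{}-sentence saying that the unary symbol $C$ denotes a singleton $\{c\}$ such that:
\begin{enumerate}
\item[(i)] every $x\neq c$ satisfies $x<c$ or $c<x$;
\item[(ii)] there are no $x,y$ with $x<c$, $c<y$, and $R(x,y)$;
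\item[(iii)] for every $x$ with $c<x$ there is $y$ with $x<y$ and $R(c,y)$.
\end{enumerate}
If $c\neq c'$ were two solutions, say with $c<c'$, then (iii) for $c$ would contradict (ii) for $c'$. So $\theta$ is definite. We show that $\nu=\neg@_{C:\theta}\top$ is as required.

Suppose that the models of $\nu$ are exactly the reducts of the models of an \FO{}-sentence $\delta$, without loss of generality in Scott normal form. The ordered integers with $R=\{(u,u+2)\mid u\in\Z\}$ satisfy $\nu$, as (ii) always fails. Expand them to a model of $\delta$ and take an $\omega$-saturated elementary extension $M$. Let $c_1\in M$ be greater than all integers. Each formula true of $c_1$ holds for arbitrarily large integers, and thus cofinally in $M$. So some $c_2$ with the same complete type as $c_1$ lies outside $L=\{u\mid u<c_1+n\text{ for some integer }n\}$.

Add a new element $c$ with the atomic type of $c_1$, and put
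\[
\tp(c,u)=\begin{cases}
\tp(c_1,u)&\text{if } u<c_1, \text{ or } u\notin L \text{ and } u\leq c_2,\\
\tp(c_2,u)&\text{if } u>c_2, \text{ or } u\in L \text{ and } u\geq c_1.
\end{cases}
\]
Then $c$ lies above $L$ and below the rest of $M$. Since $c_1$ and $c_2$ have the same type, each $\forall\exists$-conjunct of $\delta$ is witnessed for both of them by the element itself, or for both by a smaller element, or for both by a greater one. In each case $c$ has a witness; fix these witnesses. Now let $u$ range over the elements which have the atomic type of $c_2+2$ and lie above $c_2$ and above the witnesses. They are cofinal in $M$. For all of them, change $\tp(c,u)$ to $\tp(c_2,c_2+2)$.

No new types of pairs occur and all elements have witnesses, so the resulting structure satisfies $\delta$. But $c$ satisfies (i) and (iii) by construction, and (ii) because $L$ is closed under adding $2$. So $\nu$ is false in it, a contradiction. \qed
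\end{proof}

Two small relaxations of our syntax give much more expressive power, at the cost of decidability.

\begin{proposition}\label{prop:undec}
Satisfiability becomes undecidable if \LD{} is changed in either of the following ways:
\begin{enumerate}
\item[(1)] $@_{\PP:\theta}\psi$ is admitted for every sentence $\theta$, and it asserts that $\theta$ has exactly one solution in the given structure and that $\psi$ holds under it;
\item[(2)] $\theta$ may have a free variable, provided that in every structure it has at most one solution for each value of this variable.
\end{enumerate}
\end{proposition}
\begin{proof}
Since \FO{} with several transitive relations is undecidable~\cite{gor}, it suffices to express that $R$ is transitive. Let
\[
\eta(x)=\forall y\,(P(y)\leftrightarrow R(x,y)),\qquad
\kappa=\forall x\forall y\,(P(x)\land R(x,y)\to P(y)).
\]
In case (2), transitivity is expressed by $\forall x\,@_{P:\eta(x)}\kappa$. In case (1), let $\theta$ be $\forall x\,\neg P(x)\lor(\exists x\,\eta(x)\land\neg\kappa)$. The empty set is always a solution, and it is the only one iff $R$ is transitive. So $@_{P:\theta}\top$ expresses transitivity. \qed
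\end{proof}

\section{Conclusions}\label{sec:concl}

Two-variable logic with global counting can be given a definite description for every unary or binary relation that it defines implicitly, and this can be repeated until nothing is left to add. The resulting logic is decidable and has the finite model property. For extensions of \FO{}, the Beth property is thus compatible with decidability, whereas Craig interpolation is not. The choice of a theory of descriptions matters here: valid uniqueness preserves decidability, and Russell's contingent uniqueness does not.

Three questions remain open. Our proof uses compactness and gives no complexity bound, so we do not know whether \LD{} has an elementary decision procedure. Lemma~\ref{lem:fibre} does not preserve numbers of neighbours, so the result does not cover two-variable logic with unrestricted counting quantifiers. Finally, we do not know whether some decidable extension of \FO{} has the \emph{projective} Beth property, where the implicit definition may use auxiliary relations which are not themselves unique.

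\begin{thebibliography}{99}

\bibitem{an}
Andr\'eka, H., N\'emeti, I.: Two-variable logic has weak, but not strong, Beth definability. J. Symb. Log. \textbf{86}(2) (2021)

\bibitem{ahd}
Areces, C., Hoffmann, G., Denis, A.: Modal logics with counting. In: WoLLIC (2010)

\bibitem{ajmow}
Artale, A., Jung, J.C., Mazzullo, A., Ozaki, A., Wolter, F.: Living without Beth and Craig: definitions and interpolants in description and modal logics with nominals and role inclusions. ACM Trans. Comput. Log. \textbf{24}(4) (2023). arXiv:2007.02736

\bibitem{free}
Artale, A., Mazzullo, A., Ozaki, A., Wolter, F.: On free description logics with definite descriptions. In: KR (2021). arXiv:2106.15513

\bibitem{beth}
Beth, E.W.: On Padoa's method in the theory of definition. Indag. Math. \textbf{15} (1953)

\bibitem{tencate}
ten Cate, B.: Interpolation for extended modal languages. J. Symb. Log. \textbf{70}(1) (2005)

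\bibitem{tcc}
ten Cate, B., Comer, J.: Craig interpolation for decidable first-order fragments. arXiv:2310.08689

\bibitem{craig}
Craig, W.: Three uses of the Herbrand--Gentzen theorem in relating model theory and proof theory. J. Symb. Log. \textbf{22}(3) (1957)

\bibitem{gkv}
Gr\"adel, E., Kolaitis, P.G., Vardi, M.Y.: On the decision problem for two-variable first-order logic. Bull. Symb. Log. \textbf{3}(1) (1997)

\bibitem{gor}
Gr\"adel, E., Otto, M., Rosen, E.: Undecidability results on two-variable logics. Arch. Math. Log. \textbf{38} (1999)

\bibitem{hb}
Hilbert, D., Bernays, P.: Grundlagen der Mathematik I. Springer (1934)

\bibitem{hodges}
Hodges, W.: Model Theory. Cambridge University Press (1993)

\bibitem{jkw}
Jung, J.C., Ko{\l}odziejski, J., Wolter, F.: Computation and size of interpolants for hybrid modal logics. arXiv:2602.15821 (2026)

\bibitem{jw}
Jung, J.C., Wolter, F.: Living without Beth and Craig: definitions and interpolants in the guarded and two-variable fragments. In: LICS (2021). arXiv:2007.01597

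\bibitem{mortimer}
Mortimer, M.: On languages with two variables. Z. Math. Logik Grundlagen Math. \textbf{21} (1975)

\bibitem{otto}
Otto, M.: Bounded Variable Logics and Counting. Lecture Notes in Logic, vol.~9. Springer (1997)

\bibitem{russell}
Russell, B.: On denoting. Mind \textbf{14}(56) (1905)

\bibitem{sain}
Sain, I.: Beth's and Craig's properties via epimorphisms and amalgamation in algebraic logic. In: Algebraic Logic and Universal Algebra in Computer Science. LNCS, vol.~425. Springer (1990)

\bibitem{wz}
Wa{\l}\k{e}ga, P.A., Zawidzki, M.: Hybrid modal operators for definite descriptions. In: JELIA (2023). arXiv:2410.10439

\end{thebibliography}

\end{document}
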